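# The Distortion Needed for Convexification and Concavification of Optimization Problems

Claude

*Autonomous unpublished manuscript*

**Abstract.** A nonconvex problem can often be turned into a convex program or a concave minimization problem by a change of variables. We determine how badly conditioned that change of variables must be. The dimension is fixed, the diameter and first derivatives are normalized, and $L$ bounds the second derivatives. For problems that are convex near their minimizer and have feasible descent directions with a small fixed margin elsewhere, the least distortion is at most polynomial in $L$ in dimension two. In every dimension $n\ge3$ it is $e^{\Theta(L)}$ in the worst case, already for a linear objective. For uniformly monotone programs on a box in dimension $n\ge2$, with fixed constraint slack at the lower corner, the worst case is $\Theta(L)$, whereas separable transformations need $e^{\Theta(L)}$. Finally, for $n\ge4$ there are smooth Polyak–Łojasiewicz functions with condition number at most $\kappa$ for which every convexifying change of variables, convex lifting or Riemannian metric has distortion $e^{\Omega(\sqrt\kappa)}$.

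**Key words:** Concave minimization, Convexification, Distortion, Hidden convexity, Monotone programming, Polyak–Łojasiewicz inequality

## 1. Introduction

Consider the problems

$$
\begin{aligned}&\min\ (\text{or }\max)\ f(x)\\ &\text{s.t. } g_j(x)\le0,\quad j=1,\dots,m,\end{aligned}\tag{1.1}
$$

where $f,g_j:R^n\to R$ are smooth and the feasible set $D$ is compact. Suppose that a change of variables $x=t(y)$ maps a convex set onto $D$ and makes $f\circ t$ convex. Then the minimization problem becomes a convex program. The maximization problem, which may have many local solutions, becomes a concave minimization problem.

For monotone data, such transformations were constructed in [11, 16] and, in a general form, by Wu, Bai and Zhang [18], who also obtained reverse convex and canonical D.C. reformulations. Related work can be found in [12, 19]. These transformations are separable and contain a parameter $p$ that must be large. The distortion of the logarithmic transformation, that is, the product of the Lipschitz constants of $t$ and $t^{-1}$, is then $e^p$. This raises the question of whether some other transformation is substantially better.

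The question matters even when $t$ is never computed. Fatkhullin et al. [5, 6] prove global convergence of first-order methods under hidden convexity, with bounds that depend on the conditioning of $t$. They also show that a well-conditioned $t$ implies gradient domination. In the converse direction, following Grüne, Sontag and Wirth [9], Boumal, Criscitiello and Rebjock [2] showed that a smooth Polyak–Łojasiewicz (PŁ) function on $R^n$ with one minimizer is a convex quadratic in suitable coordinates. They also showed that every smooth PŁ function on $R^n$ is geodesically convex in some metric (see also [15]). These converses are qualitative. We know of no earlier result that decides whether a well-conditioned problem of this kind has a well-conditioned convex reformulation.

The purpose of this paper is to answer both questions. Let $L$ bound the second derivatives of the normalized data.

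1. Suppose the problem is convex near its minimizer and has feasible descent directions with a fixed margin elsewhere. Then distortion $e^{O(L)}$ always suffices, and polynomial distortion suffices if $n=2$. If $n\ge3$ and the margin is small enough, there are such problems on which every change of variables has distortion $e^{\Omega(L)}$.
2. For $n\ge4$ the obstruction persists without constraints. There are PŁ functions with condition number at most $\kappa$ that need distortion $e^{\Omega(\sqrt\kappa)}$, even if additional variables or Riemannian metrics are allowed.
3. For the monotone programs of [18], with fixed constraint slack at a corner of the box, an explicit nonseparable transformation has distortion $O(L)$. This order is optimal for $n\ge2$, and separable transformations need $e^{\Theta(L)}$.

The exponential examples use classical objects: the solenoid map [13] and the stretching braid on three strands [1, 3]. Measuring a set by the cost of contracting loops in it is a familiar idea in metric geometry [8], and exponentially large spanning discs were obtained from braids in [10]. Changes of variables built from a descent flow appear in [2, 9].

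Section 2 proves the general upper bounds, and Section 3 the exponential lower bounds. Section 4 treats monotone programs. Section 5 gives an example showing that the bounds for monotone programs are sharp.

## 2. Convexification (Concavification) of Regular Problems

Norms on $R^n$ are Euclidean. The letters $c,C$ denote positive constants that may change from line to line. They depend only on $n$ and on the margin $\eta$ below.

DEFINITION 2.1. A *convexification* of $(f,D)$ is a homeomorphism $t$ from a compact convex set $Y\subset R^n$ onto $D$ such that $f\circ t$ is convex. The *distortion* and the *modulus* of a homeomorphism $t:Y\to D$ are

$$
K(t)=\operatorname{Lip}(t)\operatorname{Lip}(t^{-1}),\qquad \Lambda(t)=\operatorname{Lip}(t)\operatorname{diam}Y .
$$

Both quantities are unchanged when $Y$ is rescaled, and $\Lambda(t)\le K(t)\operatorname{diam}D$. The modulus is the ratio $D_{\mathcal U}/\mu_c$ of [5, 6]. A convexification of $(f,D)$ concavifies $-f$, so concavification needs no separate treatment.

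DEFINITION 2.2. Let $L\ge1$ and $0<\eta\le1$. Problem (1.1) is *$(L,\eta)$-regular* if $\operatorname{diam}D\le1$ and there is a point $x^0$ such that:

(R1) $|\nabla h|\le1$ and $\|\nabla^2h\|\le L$ on $R^n$, for $h=f,g_1,\dots,g_m$.

(R2) These functions are convex on the ball $|x-x^0|\le3/L$. Moreover, $g_j(x^0)\le-\eta/L$ for all $j$, and $f(x)\ge f(x^0)+\eta/L$ for all $x\in D$ with $|x-x^0|\ge1/L$.

(R3) For every $x\in D$ with $|x-x^0|>3/L$ there is a unit vector $d$ such that $\nabla f(x)\cdot d\ge\eta$, and $\nabla g_j(x)\cdot d\ge\eta$ whenever $g_j(x)\ge-\eta/L$.

Condition (R3) replaces monotonicity by allowing the common direction of increase to depend on $x$. It says quantitatively that, away from $x^0$, the Mangasarian–Fromovitz condition holds and the minimization problem has no KKT point. Condition (R2) sets aside the local question at the minimizer.

In proofs we use the *scaled form* of the problem, obtained by taking $L(x-x^0)$ as the variable and multiplying all functions by $L$. Then $x^0=0$, $\operatorname{diam}D\le L$, and (R1)–(R3) hold with $1$ in place of $L$. Scaling preserves $K$ and multiplies $\Lambda$ by $L$.

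In scaled form, put $E=\{x\in D:|x|\ge1\}$ and $\rho=\eta/12$. Each $z\in E$ has a unit vector $d_z$ such that, for $|x-z|\le\rho$,

$$
\begin{aligned}
&\nabla h(x)\cdot d_z\ge\rho&&\text{for }h=f\text{ and for each }h=g_j\text{ with }g_j(z)\ge-\eta/2,\\
&x\cdot d_z\ge\rho&&\text{if }|z|\le3 .
\end{aligned}\tag{2.1}
$$

For $|z|>3$ this follows from (R3) and (R1). For $|z|\le3$ take $d_z=z/|z|$. Convexity gives $\nabla h(z)\cdot d_z\ge(h(z)-h(0))/3\ge2\rho$, and (R1) then gives (2.1).

We use the Tietze–Nakajima theorem [17]: a closed connected subset of $R^n$ is convex if each of its points has a neighborhood that meets it in a convex set.

THEOREM 2.1. *Consider a regular problem in scaled form. Let $u$ be a smooth compactly supported vector field with flow $\Phi_\tau$, and let $A\ge L+1$. Suppose that*

(i) *$u$ and its first two derivatives are bounded by $A$;*

(ii) *on $E$ we have $\nabla f\cdot u\ge1/A$, $\nabla g_j\cdot u\ge1/A$ where $g_j=0$, and $x\cdot u\ge1/A$ where $|x|\le2$;*

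(iii) *$\|\Phi_\tau'(x)\|\le A$, for $\tau$ of either sign, whenever the orbit segment from $x$ to $\Phi_\tau(x)$ lies in $E$.*

*Then $(f,D)$ has a convexification with $K(t)\le A^C$.*

*Proof.* By (ii), an orbit can enter $E$ only through the unit sphere, and it leaves $E$ as soon as some $g_j$ vanishes. Since $f$ varies by at most $L$ on $D$, an orbit segment in $E$ lasts at most $A^2$. Thus $E$ is a disjoint union of compact orbit segments, possibly single points, which we call *arcs*. Each arc starts on the unit sphere and ends at the first zero of $\max_jg_j$. Along an arc $f$ increases strictly, and the points with $|x|\le2$ form an initial part on which $|x|$ increases.

For $x\in E$, let $\sigma(x)$ be the time needed to reach the end of its arc, and let $e(x)=f(\Phi_{\sigma(x)}(x))$.

Fix $\bar x\in E$. For each $j$ active at the end of its arc, the implicit function theorem gives a smooth solution $\sigma_j(x)$ of $g_j(\Phi_\sigma(x))=0$ near $(\sigma(\bar x),\bar x)$. Put $e_j(x)=f(\Phi_{\sigma_j(x)}(x))$. On $E$ near $\bar x$ we have

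$$
\sigma=\min_j\sigma_j,\qquad e=\min_je_j .
$$

In particular $\sigma$ and $e$ are continuous. Variation of constants gives

$$
\Phi_\tau''(x)=\int_0^\tau\Phi_{\tau-s}'(\Phi_s(x))\,u''(\Phi_s(x))[\Phi_s'(x),\Phi_s'(x)]\,ds .
$$

Hence the first two derivatives of $\Phi$ in $(\tau,x)$ are at most $A^C$ along arcs. By implicit differentiation and (ii), there is a number $M=A^C>L$, independent of $\bar x$, with $\|\nabla^2e_j\|<M$ near $\bar x$.

Define

$$
F(y)=f(y)+M\max\{|y|^2-1,0\},\qquad \tilde F(y)=f(y)+M(|y|^2-1),
$$

$$
Y=\{y\in D:|y|\le1\}\cup\{y\in E:F(y)\le e(y)\}.
$$

The set $Y$ is compact. It lies in $\{|y|<2\}$, because $e-f\le L<M$. Put $t(y)=y$ if $|y|\le1$. For $y\in Y\cap E$, let $t(y)$ be the point on the arc through $y$ at which $f$ equals $F(y)$.

On the part of an arc with $|y|\le2$, the function $F$ increases strictly from the initial value of $f$ to a value at least $e$. So $Y$ meets each arc in an initial part, which $t$ maps bijectively onto the whole arc. Consequently $Y$ is connected, $t:Y\to D$ is a bijection, and $f\circ t=F$.

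We show that $Y$ is convex. Near a point $\bar y\in Y$ with $|\bar y|<1$, it coincides with $D$. Near a point $\bar y\in Y$ with $|\bar y|\ge1$, it coincides with

$$
D\cap\bigcap_j\{y:\tilde F(y)-e_j(y)\le0\}.\tag{2.2}
$$

This is also true when $|\bar y|=1$: nearby points of $D$ have $\sigma_j\ge0$ and $e_j\ge f$, so those inside the unit ball satisfy the inequalities in (2.2). The functions $\tilde F-e_j$ are convex near $\bar y$, and $D\cap\{|y|\le3\}$ is convex. By the Tietze–Nakajima theorem, $Y$ is convex. The function $F$ is convex on $Y$ by (R2).

It remains to bound the distortion. On $Y\cap E$ we have $t(y)=\Phi_{\tau(y)}(y)$, where $\tau(y)$ is the unique solution in $[0,\sigma(y)]$ of $f(\Phi_\tau(y))=\tilde F(y)$. Thus $\tau$ is continuous and $t$ is a homeomorphism. In the same way, $t^{-1}(x)=\Phi_{-\tau}(x)$, where $\tilde F(\Phi_{-\tau}(x))=f(x)$.

In both equations the derivative in $\tau$ has absolute value at least $1/A$. So outside the open unit ball, $t$ and $t^{-1}$ agree locally with smooth maps whose derivatives are at most $A^C$. Inside the ball they are the identity. Both therefore lengthen paths by at most a factor $A^C$. Since $Y$ is convex, $\operatorname{Lip}(t)\le A^C$.

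For $t^{-1}$, let $x,x'\in D$ and $\delta=|x-x'|$. If $\delta\ge\rho^2/2$, use $\operatorname{diam}Y\le4$. Otherwise it suffices to join $x$ to $x'$ in $D$ by a path of length at most $C\delta$. If $|x|<1$, take the segment. If $x\in E$, translate both points by $-(\delta/\rho)d_x$ and join the translates by a segment. By (2.1), the translation lowers each $g_j$ with $g_j(x)\ge-\eta/2$ by at least $\delta$, while the other constraints stay negative. So the whole path is feasible. Hence $\operatorname{Lip}(t^{-1})\le A^C$. □

COROLLARY 2.1. *Every $(L,\eta)$-regular problem has a convexification with $K(t)\le e^{CL}$.*

*Proof.* Take a maximal $\rho/2$-separated subset of $E$. For each of its points $z$, let $\chi_z\ge0$ be a translate of a fixed smooth bump function, equal to $1$ for $|x-z|\le\rho/2$ and to $0$ for $|x-z|\ge\rho$. Put $u=\sum_z\chi_zd_z$.

The supports have bounded overlap, so $u$ and its first two derivatives are bounded by $C$. By (2.1), condition (ii) holds with $\rho$ in place of $1/A$. An orbit segment in $E$ lasts at most $L/\rho$, so Gronwall's inequality gives (iii) with $A=e^{CL}$. □

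COROLLARY 2.2. *If $n=2$, every $(L,\eta)$-regular problem has a convexification with $K(t)\le CL^C$.*

*Proof.* We replace the field $u$ of Corollary 2.1 by one that preserves area on $E$. It is a superposition of curves, in the spirit of [14].

Prolong each arc of $u$ at both ends for a small constant time. By (ii), the new endpoints are at distance at least $c$ from $E$. Choose a smaller constant $\rho'>0$ with $\rho'\sup\|u'\|\le\rho/4$. Let $k\ge0$ be smooth, equal to $1$ for $|x|\le\rho'/2$ and to $0$ for $|x|\ge\rho'$.

Take a $\rho'/4$-net of $E$ with at most $CL^2$ points, and let $\gamma_z$ be the prolonged arc through the net point $z$. Put

$$
\tilde u(x)=\sum_z\int k(x-\gamma_z(\tau))\,\gamma_z'(\tau)\,d\tau .
$$

The divergence of each term is the difference of the values of $k(x-\cdot)$ at the two endpoints, so it vanishes on $E$. At $x\in E$, the vector $\tilde u(x)$ is a combination, with nonnegative weights of total mass at least $c$, of vectors within $\rho/4$ of $u(x)$. Hence $\tilde u$ satisfies (ii) with a constant in place of $1/A$. Also $\tilde u$ and its first two derivatives are at most $CL^3$.

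Let $\Phi$ be the flow of $\tilde u$, let $J$ be rotation by $\pi/2$, and let $B(\tau)$ be the matrix with columns $\tilde u$ and $J\tilde u/|\tilde u|^2$ at $\Phi_\tau(x)$. Along an orbit segment in $E$, the flow preserves $\tilde u$ and area. Therefore

$$
Q(\tau):=B(\tau)^{-1}\Phi_\tau'(x)B(0)=\begin{pmatrix}1&q(\tau)\\0&1\end{pmatrix}.
$$

The derivative $\dot q$ is an entry of $\dot QQ^{-1}=B^{-1}(\tilde u'B-\dot B)$, so $|\dot q|\le CL^C$. The segment lasts at most $CL$. This gives (iii) with $A=CL^C$. □

REMARK 2.1. Reverse constraints $r_i(x)\ge0$ can be included. Suppose that the $r_i$ satisfy (R1) and (R2) as the $g_j$ do, and that the vector in (R3) also satisfies $\nabla r_i(x)\cdot d\ge\eta$ whenever $|r_i(x)|\le\eta/L$. The fields above then serve for each set $D_i=D\cap\{r_i\le0\}$ as well. With a common $M$, the map built for $D_i$ is a restriction of the map $t$ built for $D$. So all the sets $t^{-1}(D_i)$ are convex, and the problem with reverse constraints becomes a canonical D.C. program with the same distortion bounds.

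## 3. Exponential Lower Bounds

The examples are built from a map that stretches a loop exponentially.

LEMMA 3.1. *Let $n\ge3$. There are a compact set $T\subset R^{n-1}$, a smooth simple closed curve $\gamma$ in $\operatorname{int}T$, and a compactly supported smooth isotopy $\varphi_s$ $(0\le s\le1)$ of $R^{n-1}$ from the identity to a map $\varphi$, such that*

(i) *$\varphi(T)\subset\operatorname{int}T$;*

(ii) *every loop freely homotopic in $T$ to $\varphi^k\circ\gamma$ has length at least $c2^k$, for all $k\ge0$.*

*If $n\ge4$, one can take*

$$
T=\{(z,w')\in\mathbb C\times R^{n-3}:1/4\le|z|\le2,\ |w'|\le2\},
$$

*with the $z$-coordinate of $\varphi^k\circ\gamma$ winding $2^k$ times around $0$.*

*Proof.* Let $n\ge4$. For $0\le a\le3/4$ put

$$
\gamma_a(\theta)=\big((1-a)e^{i\theta}+ae^{2i\theta},\ \sin\theta,\ 0,\dots,0\big).
$$

Two distinct parameters with the same sine are $\theta$ and $\pi-\theta$, with $\cos\theta\ne0$. Their values of $\operatorname{Re}z$ differ by $2(1-a)\cos\theta$. Where $\cos\theta=0$, the derivative of $z$ is nonzero. So each $\gamma_a$ is embedded.

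By the isotopy extension theorem, a compactly supported isotopy carries $\gamma=\gamma_0$ to $\gamma_{3/4}$. The latter curve lies in $\operatorname{int}T$ and has winding number $2$. Each slice $\arg z=\theta$ of $T$ is convex and contains $\gamma(\theta)$. So we may first contract $T$, slice by slice, into a small neighborhood of $\gamma$ by another compactly supported isotopy. The composition satisfies (i) and doubles the winding number of every loop in $T$. This gives (ii).

Let $n=3$. Take for $T$ a disc with three equal, small, collinear round holes. Its fundamental group is free on the standard generators $a_1,a_2,a_3$. Let $\gamma$ represent $a_1a_2$. The half twist of the first two holes and the opposite half twist of the last two preserve $T$, and both are reached from the identity by compactly supported isotopies of the plane. They act by [1]

$$
(a_1,a_2,a_3)\mapsto(a_1a_2a_1^{-1},a_1,a_3),\qquad (a_1,a_2,a_3)\mapsto(a_1,a_3,a_3^{-1}a_2a_3).
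$$

Let $\varphi$ be their composition, followed by a small push of $T$ into its interior.

Represent $a_i$ by the reflection of the real line in a point $p_i$, and put $(\alpha,\beta)=(p_1-p_2,p_2-p_3)$. The two substitutions replace $(\alpha,\beta)$ by $(\alpha,\alpha+\beta)$ and $(\alpha+\beta,\beta)$, respectively. Together they at least double $\min\{\alpha,\beta\}$ when both entries are positive.

Start from $(p_1,p_2,p_3)=(1,0,-1)$. Since $a_1a_2$ acts as translation by $2\alpha$, every word conjugate to $\varphi_*^k(a_1a_2)$ acts as a translation of length at least $2^{k+1}$. Each generator moves the origin by at most $2$, so such a word has at least $2^k$ letters. Finally, a noncontractible loop of length $\ell$ in $T$ is freely homotopic to a word with at most $C\ell$ letters. This proves (ii). □

Write $x=(w,s)\in R^{n-1}\times R$. Make the isotopy stationary near $s=0$ and $s=1$. Extend it by $\varphi_s=\mathrm{id}$ for $s\le0$ and $\varphi_{k+s}=\varphi^k\circ\varphi_s$ for integers $k\ge0$ and $0\le s\le1$. Let $T$ and the support of the isotopy lie in $\{|w|<R_0\}$.

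Choose a smooth $b:R^{n-1}\to[0,1]$ that equals $0$ near $\varphi(T)\cup\gamma$ and $1$ outside $T$. Then $b\circ\varphi\le b$. Let $\chi:R\to[0,1]$ be smooth and nondecreasing, equal to $0$ for $s\le1/3$ and to $1$ for $s\ge2/3$. Define $G(w,s)=\chi(s+1)b(w)$ for $s\le0$, and

$$
G(w,k+s)=(1-\chi(s))\,b(\varphi_s(w))+\chi(s)\,b(\varphi^{-1}(\varphi_s(w)))\tag{3.1}
$$

for integers $k\ge0$ and $0\le s\le1$. The function $G$ has the following properties.

(G1) It is smooth, takes values in $[0,1]$, and vanishes for $s\le-1$. It is $1$-periodic in $s\ge0$ and independent of $w$ for $|w|\ge R_0$. Hence its derivatives are bounded.

(G2) Since $b\le b\circ\varphi^{-1}$, it is nondecreasing in $s$ along the curves $\varphi_s(w)=\text{const}$. The tangent field $v=(V,1)$ of these curves is bounded, has $V=0$ for $|w|\ge R_0$, and satisfies $\nabla G\cdot v\ge0$.

(G3) The map $P(w,s)=\varphi_s(w)$ sends $\{G<1,\ s\ge0\}$ into $T$, because $b\circ P\le G$ there by (G2).

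(G4) For integers $N\ge1$, it vanishes on a thin closed tube $U_N$ around $\gamma\times\{N\}$. These tubes are translates of one another. Each is smoothly fibered by circles over an $(n-1)$-dimensional ball.

LEMMA 3.2. *Let $t$ be a Lipschitz homeomorphism from a compact convex set $Y\subset R^n$ of diameter $1$ onto a set containing $U_N$. Then some fiber $\hat\gamma$ of $U_N$ has a preimage of length at most $C\Lambda(t)^{n-1}$.*

*Proof.* Let $\pi$ be the projection of $U_N$ onto the ball. The map $\pi\circ t$ is $C\Lambda(t)$-Lipschitz on $t^{-1}(U_N)$. The coarea formula [7] gives

$$
\int\mathcal H^1\big((\pi\circ t)^{-1}(\zeta)\big)\,d\zeta\le C\Lambda(t)^{n-1}\operatorname{vol}Y\le C\Lambda(t)^{n-1}.
$$

Each set $(\pi\circ t)^{-1}(\zeta)$ is a simple closed curve, so its measure $\mathcal H^1$ is its length. □

THEOREM 3.1. *For each $n\ge3$ there is $\eta_n>0$ with the following property. For $\eta\le\eta_n$ and all sufficiently large $L$, there is an $(L,\eta)$-regular problem, with a linear objective and three constraints, all of whose convexifications satisfy*

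$$
K(t)\ge\Lambda(t)\ge c\,2^{L/n}/L .
$$

*Proof.* We work in scaled form, up to a translation. By Sard's theorem, $G$ has a regular value $\lambda\in(0,1)$. By (G1), $|\nabla G|\ge c$ wherever $G$ is close to $\lambda$. With large constants $C_0$ and $s_0$, put

$$
f=s,\qquad g_1=\frac{G-\lambda}{C_0},\qquad g_2=s-N-1,\qquad g_3=\tfrac12\Big(\sqrt{1+|w|^2}-s-s_0\Big).
$$

Then (R1) holds, $U_N\subset D$, and $\operatorname{diam}D\le N+C$. Take $N=\lfloor L-C\rfloor$.

Let $x^0=(0,\,1.1-s_0)$. The function $g_1$ is a negative constant on the ball of radius $3$ about $x^0$, and the other functions are convex. Feasible points with $s\le1.2-s_0$ are at distance less than $1$ from $x^0$. So (R2) holds for small $\eta$.

To check (R3), call $g_j$ nearly active if $g_j\ge-\eta$, and note that $\nabla g_2=\nabla f$. If $g_3$ is not nearly active, take $d$ parallel to $v+\varepsilon\nabla G$, with a small constant $\varepsilon$. Its $s$-component is at least $c$. By (G2), $\nabla G\cdot d\ge c|\nabla G|^2$, which is bounded below if $g_1$ is nearly active.

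If $g_3$ is nearly active and $|x-x^0|>3$, then $|w|\ge1$. Take $d$ parallel to $(2w/|w|,1)$, along which $f$ and $g_3$ increase at rate at least $c$. If $g_1$ is also nearly active, then $s>-1$, and so $|w|>R_0$ because $s_0$ is large. There $\nabla G$ is a positive multiple of $\nabla f$, of norm at least $c$. Thus (R3) holds for small $\eta$.

Now let $t$ be a convexification with $\operatorname{diam}Y=1$ and $\Lambda=\Lambda(t)<\infty$. Put $F=f\circ t$. Let $\Pi$ be the nearest-point projection onto the nonempty compact convex set $Y_0=\{y\in Y:F(y)\le0\}$. For $y\in Y\setminus Y_0$, the segment from $y$ to $\Pi(y)$ lies in $Y$ and meets $Y_0$ only at its end. So $F\ge0$ on the segment and $F(\Pi(y))=0$.

Take $\hat\gamma$ from Lemma 3.2. The images of these segments give a homotopy, within $D\cap\{s\ge0\}$, from $\hat\gamma$ to the loop $t\circ\Pi\circ t^{-1}\circ\hat\gamma$ in the slice $s=0$. Since $\Pi$ is nonexpansive, this loop has length at most $C\Lambda^n$.

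Apply $P$, which is the identity on that slice and sends $\gamma\times\{N\}$ to $\varphi^N\circ\gamma$. By (G3), the loop is freely homotopic in $T$ to $\varphi^N\circ\gamma$. Lemma 3.1 gives $C\Lambda^n\ge2^N$. Undoing the scaling divides $\Lambda$ by $L$. □

REMARK 3.1. Only the convexity of $Y$ and of one sublevel set of $F$ was used. So the bound still holds if $f$ may also be composed with a strictly increasing function, as in [18, Corollary 2.4].

REMARK 3.2. The bound does not reflect any difficulty in minimizing $f$. By (2.1), the step $z\mapsto z-\rho d_z$ is feasible and lowers $f$ by at least $\rho^2$ in scaled form. So $O(L)$ steps reach the ball on which the problem is already convex.

For $n\ge4$ the same construction works without constraints, and it excludes more general reformulations.

THEOREM 3.2. *Let $n\ge4$. For all sufficiently large $\kappa$ there is a smooth $f:R^n\to R$ with*

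$$
c|x|^2\le f(x)\le C|x|^2,\qquad|\nabla f(x)|^2\ge2f(x),\qquad\|\nabla^2f(x)\|\le\kappa,\tag{3.2}
$$

*whose sublevel set $S=\{f\le1/2\}$ has the following properties.*

(a) *Every homeomorphism $t$ from a compact convex subset of $R^n$ onto $S$ has $\Lambda(t)\ge e^{c\sqrt\kappa}$.*

(b) *If $Y$ is a convex subset of any normed space, and $\phi:S\to Y$ and $t:Y\to S$ satisfy $t\circ\phi=\mathrm{id}$, then $\operatorname{Lip}(t)\operatorname{Lip}(\phi)\ge e^{c\sqrt\kappa}$.*

(c) *If $f$ is geodesically convex for a smooth Riemannian metric whose norm satisfies $|\xi|\le|\xi|_*\le K|\xi|$ at all points of $S$, then $K\ge e^{c\sqrt\kappa}$.*

*Proof.* For a large integer $N$, put $x^*=(0,-N)$ and

$$
f_N(x)=G(x)+q(x),\qquad q(x)=\frac{|x-x^*|^2}{16N^2}.
$$

Then $\|\nabla^2f_N\|\le C$. Also $q\le f_N\le Cq$, because $|x-x^*|\ge N-1$ wherever $G\neq0$.

We claim that $|\nabla f_N|\ge c|x-x^*|/N^2$. This is clear for $s\le-1$. For $s\ge-1$, (G2) gives

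$$
\nabla f_N\cdot v\ge\frac{s+N+w\cdot V}{8N^2}\ge\frac{s+N}{16N^2}.
$$

If $|w|\le R_0$, then $|w|\le s+N$. Otherwise $|\nabla_wf_N|=|w|/(8N^2)$. The claim follows in both cases, and it gives

$$
|\nabla f_N|^2\ge cf_N/N^2.\tag{3.3}
$$

So $f(x)=f_N(x^*+C_1Nx)$ satisfies (3.2) for a suitable constant $C_1$ and $N=\lfloor c\sqrt\kappa\rfloor$. This rescaling changes the quantities in (a)–(c) by at most a factor $CN$. We may therefore argue with $f_N$ and $S_N=\{f_N\le1/2\}$. Note that $U_N\subset S_N\subset\{G<1\}$.

The main step is the following area bound. If $\Gamma$ is a Lipschitz homotopy in $\{G<1\}$ from a point to a fiber of $U_N$, then, counting multiplicity,

$$
\operatorname{area}\Gamma\ge\frac{\pi}{16}\,2^N.\tag{3.4}
$$

To see this, let $Z$ be the complex coordinate $z$ of $P$. By (G3) and Lemma 3.1, $Z$ maps the fiber to a loop in $\{|z|\ge1/4\}$ with winding number $\pm2^N$. By the degree formula, the Jacobian of $Z\circ\Gamma$ has integral $\pm2^N\pi/16$ over the set where $|Z\circ\Gamma|<1/4$. By (G3), $\Gamma$ maps this set into $\{s<0\}$. There $Z$ is an orthogonal projection and does not increase area. This proves (3.4).

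(a) Normalize $\operatorname{diam}Y=1$, assume $\Lambda(t)<\infty$, and take $\hat\gamma$ from Lemma 3.2. The cone over $t^{-1}\circ\hat\gamma$ from a point of $Y$ lies in $Y$ and has area at most $C\Lambda(t)^{n-1}$. Its image under $t$ has area at most $C\Lambda(t)^{n+1}$. Now apply (3.4).

(b) Let $\hat\gamma$ be the central fiber and $K=\operatorname{Lip}(t)\operatorname{Lip}(\phi)$. The homotopy

$$
\Gamma(r,\theta)=t\big((1-r)\phi(\hat\gamma(0))+r\phi(\hat\gamma(\theta))\big),\qquad0\le r\le1,
$$

is $CK$-Lipschitz. Hence $CK^2\ge2^N$ by (3.4).

(c) Move the central fiber by the negative Riemannian gradient flow of $f_N$. The flow stays in the compact set $S_N$. A tangent vector $\xi$ carried by the flow satisfies

$$
\frac d{d\tau}|\xi|_*^2=-2\operatorname{Hess}f_N(\xi,\xi)\le0 .
$$

So the tangent vectors of the moving loop have norm at most $CK$.

By (3.3), $|\operatorname{grad}f_N|_*\ge c\sqrt{f_N}/(KN)$. Thus $f_N$ tends to $0$ uniformly along the flow, and

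$$
-\frac d{d\tau}\sqrt{f_N}\ge\frac{c}{KN}\,|\dot x|_* .
$$

Each trajectory therefore has length at most $CKN$, and the loop sweeps out area at most $CK^2N$. After a finite time it lies in the unit ball about $x^*$, where a cone of area at most $CK$ contracts it to a point. Hence $CK^2N\ge2^N$ by (3.4). □

REMARK 3.3. By [2, Theorem 1.1], the function in Theorem 3.2 can be written as $f=|\phi|^2$ with a diffeomorphism $\phi$ of $R^n$. By (a), the Jacobian of every such $\phi$ has a singular value at most $\sqrt2\,e^{-c\sqrt\kappa}$ somewhere in $S$, although the PŁ constant of $f$ is at least $1$. Likewise, the implication from hidden convexity to gradient domination in [5, Proposition 2] has no converse with polynomial loss.

Part (b) covers exact convex relaxations in any number of variables. If $F$ is convex, $F\circ\phi=f$, $f\circ t\le F$ and $t\circ\phi=\mathrm{id}$, apply it to $Y=\{F\le1/2\}$.

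## 4. Equivalence of Monotone Programs to Structured Problems with Linear Distortion

Let $X=[0,1]^n$.

DEFINITION 4.1. A function $h$, smooth near $X$, is *$(L,\eta)$-monotone* if $\eta\le\partial h/\partial x_i\le1$ for all $i$ and $\|\nabla^2h\|\le L$ on $X$.

After reflecting coordinates, changing signs and scaling, these are the bounds used in [18, Section 3]. The separable map $t_i(y_i)=-p^{-1}\ln y_i$ from [18] convexifies every such function when $p=L/\eta$. Its distortion is $e^{L/\eta}$. A nonseparable map does much better.

THEOREM 4.1. *Let $f$ be $(L,\eta)$-monotone. There is a convexification $t$ of $(f,X)$ with $K(t)\le CL$ such that $t^{-1}(\{x\in X:g(x)\le0\})$ is convex for every $(L,\eta)$-monotone $g$ with $g(0)\le-\eta$.*

*Proof.* Assume $f(0)=0$. Put $r_0=\eta^2/\sqrt n$, let $M=CL\ge n$, and define

$$
F(y)=r_0|y|+M\max\{|y|^2-1,0\},\qquad y\ge0 .
$$

Put $t(0)=0$. For $y\ne0$, let $t(y)$ be the point of $X$ on the ray through $y$ at which $f=F(y)$, when such a point exists.

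Let $D$ be $X$ or $\{x\in X:g(x)\le0\}$, and let $e(y)$ be the value of $f$ where the ray through $y$ leaves $D$. The exit point has norm at least $\eta/\sqrt n$, so $r_0\le e\le n$. Thus

$$
t^{-1}(D)=\{0\}\cup\{y\ge0,\ y\neq0:F(y)\le e(y)\}.
$$

This set is compact and star-shaped. It contains the nonnegative part of the unit ball and lies in $\{|y|<2\}$.

Near a point $\bar y\ge0$ with $1\le|\bar y|\le2$, we have $e=\min_je_j$ on the orthant. Here $e_j(y)=f(\sigma_j(y)y)$, and $\sigma_j(y)$ solves one of the equations $g(\sigma y)=0$ or $\sigma y_i=1$ that hold at the exit point. The derivatives of these equations in $\sigma$ are at least $c$. Implicit differentiation gives $\|\nabla^2e_j\|<M$ if the constant in $M$ is large enough.

Near $\bar y$, the set $t^{-1}(D)$ is therefore cut out of the orthant by the convex inequalities

$$
r_0|y|+M(|y|^2-1)-e_j(y)\le0,
$$

which hold automatically for $|y|\le1$. By the Tietze–Nakajima theorem, $t^{-1}(D)$ is convex. The function $f\circ t=F$ is convex.

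To bound the distortion, write $t=W^{-1}\circ H$, where $H(y)=F(y)y/|y|$ and $W(x)=f(x)x/|x|$. On $\{|y|\le2\}$, the radial map $H$ is $CL$-Lipschitz and its inverse is $(1/r_0)$-Lipschitz. The map $W$ is $C$-Lipschitz, since $f(x)\le\sqrt n\,|x|$.

For $W^{-1}$, let $x=r\theta$ and $x'=r'\theta'$ lie in $X$, with unit vectors $\theta,\theta'$ and $r\le r'$. Then

$$
|W(x)-W(x')|\ge\max\{|f(x)-f(x')|,\ \eta r|\theta-\theta'|\},
$$

$$
\eta(r'-r)\le f(x')-f(r\theta')\le|f(x')-f(x)|+\sqrt n\,r|\theta-\theta'| .
$$

Hence $|x-x'|\le C|W(x)-W(x')|$, and $K(t)\le CL$. □

Let $f$ and all $g_j$ be $(L,\eta)$-monotone, with $g_j(0)\le-\eta$. The map $t$ does not depend on the constraints. It gives each of the three reformulations considered in [18], with distortion at most $CL$:

(1) Maximizing $f$ over $X$ subject to $g_j\le0$ becomes a concave minimization problem.

(2) Minimizing $f$ over $X$ subject to $g_j\ge0$ becomes a reverse convex program.

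(3) Minimizing $f$ over $X$ subject to constraints of both kinds becomes a canonical D.C. program.

Here the constraints are convexified as sets, which can then be described by convex functions such as their gauges. In contrast with [18], the functions $g_j\circ t$ themselves need not be convex.

## 5. An Extremal Example

One program shows that both bounds of Section 4 have the right order.

EXAMPLE 5.1. Let $n\ge2$ and $\omega(s)=(1-\cos Ls)/(2L)$. Put

$$
f(x)=\frac12\sum_{i=1}^nx_i,\qquad g(x)=\frac12\Big(\sum_{i=1}^nx_i-1+\sum_{i=1}^{n-1}\omega(x_i)\Big),
$$

and $D=\{x\in X:g(x)\le0\}$. Both functions are $(L,1/4)$-monotone, and $g(0)=-1/2$.

THEOREM 5.1. *In Example 5.1, for all sufficiently large $L$,*

(i) *every convexification of $(f,D)$ has $\Lambda(t)\ge cL$, and hence $K(t)\ge cL$;*

(ii) *every separable convexification of $(f,D)$ has $K(t)\ge e^{cL}$.*

*Proof.* (i) The maximum of $f$ on $D$ is $1/2$. It is attained where $\sum_ix_i=1$ and $x_1,\dots,x_{n-1}$ are multiples of $2\pi/L$. There are at least $cL^{n-1}$ such points. On a feasible path between two of them, some $x_i$ with $i<n$ passes through an odd multiple of $\pi/L$. At that point $f\le1/2-1/(2L)$.

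Normalize $\operatorname{diam}Y=1$, assume $\Lambda=\Lambda(t)<\infty$, and let $y^k$ be the preimages of the maximizers. The convex $C\Lambda$-Lipschitz function $f\circ t$ has a subgradient $\xi^k$ at $y^k$ with $|\xi^k|\le C\Lambda$. Applying the subgradient inequality along the segment from $y^k$ to $y^l$ gives $\xi^k\cdot(y^k-y^l)\ge1/(2L)$ for $l\neq k$. So the unit vectors $\nu^k=\xi^k/|\xi^k|$ satisfy

$$
\nu^k\cdot(y^k-y^l)\ge\delta:=\frac{c}{L\Lambda},\qquad l\ne k .
$$

In particular $\delta\le1$.

We now use the packing argument of Dudley [4]. The points $y^k+\nu^k$ are at distance $1$ from the convex hull of all the $y^l$. Their mutual squared distances are at least $2(\nu^k-\nu^l)\cdot(y^k-y^l)\ge4\delta$. The open balls of radius $\sqrt\delta$ about them are therefore disjoint. They lie in the shell where the distance to the hull is between $1-\sqrt\delta$ and $1+\sqrt\delta$, which has volume at most $C\sqrt\delta$ by Steiner's formula. Hence $cL^{n-1}\le C\delta^{-(n-1)/2}$, which gives $\Lambda\ge cL$.

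(ii) Write $t^{-1}(x)=(\phi_1(x_1),\dots,\phi_n(x_n))$ and assume $K=K(t)<\infty$. After reflecting and scaling $Y$, we have $1\le\phi_i'\le K$ almost everywhere. Restrict to the face on which only $p=x_1$ and $q=x_n$ may be nonzero. Put $\alpha=\ln\phi_1'$ and $\beta=\ln\phi_n'$, so that $0\le\alpha,\beta\le\ln K$.

Suppose that the region below a smooth curve $q=\psi(p)$, with $\psi'<0$, has a convex preimage. Then $\phi_n\circ\psi\circ\phi_1^{-1}$ is concave. Consequently

$$
\beta(\psi(p))-\alpha(p)+\ln|\psi'(p)|\tag{5.1}
$$

agrees almost everywhere with a nondecreasing function.

For $L\ge8$ this applies to the level lines $p+q=s$ of $f$ with $s<7/8$. So $\alpha'(p)+\beta'(q)\le0$, in the sense of distributions, on the triangle that they fill. Testing against a fixed smooth density in $q\in(0,1/8)$ gives $\alpha'\le C\ln K$ on $(0,3/4)$. Since $0\le\alpha\le\ln K$, the essential variation of $\alpha$ there is at most $C\ln K$. The same holds for $\beta$.

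Now take the boundary curve $\psi(p)=1-p-\omega(p)$ for $1/4<p<3/4$. The function (5.1) is monotone and bounded in absolute value by $1+\ln K$. It follows that

$$
\ln|\psi'(p)|=\ln\big(1+\tfrac12\sin Lp\big)
$$

has variation at most $C(1+\ln K)$ on this interval. But its variation is at least $cL$. □

## 6. Conclusions

For fixed dimension and a sufficiently small fixed margin $\eta$, the worst-case least distortion of a convexification is as follows.

| Problems | Transformations | Distortion |
|---|---|---|
| Monotone, $g_j(0)\le-\eta$, $n\ge2$ | separable | $e^{\Theta(L)}$ |
| Monotone, $g_j(0)\le-\eta$, $n\ge2$ | arbitrary | $\Theta(L)$ |
| Regular, $n=2$ | arbitrary | at most $L^{O(1)}$ |
| Regular, $n\ge3$ | arbitrary | $e^{\Theta(L)}$ |

For these monotone programs, the exponential cost of making the objective and the feasible set convex is due to separability and can be removed. Once the direction of increase may vary, exponential cost is unavoidable from dimension three on, even for problems that descent methods solve quickly. From dimension four on, the PŁ condition can hold with a polynomial condition number while every convex reformulation covered by Theorem 3.2 is exponentially ill-conditioned.

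We have not determined the best exponent in the plane or the dependence of the constants on $n$. For PŁ functions we have proved only a lower bound. The exact growth in $\kappa$, and the cases $n=2,3$, are left open.
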